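\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vj}{\mathbf{j}}
\newcommand{\balpha}{{\boldsymbol\alpha}}
\newcommand{\bbeta}{{\boldsymbol\beta}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\od}{\,\mathrm{d}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\Lo}{\textnormal{\L}}
\newcommand{\dist}{\mathrm{dist}}
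\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\left|#1\right|}

\title{An elementary proof of the convergence rate for optimal pseudo-moments in the moment-sum-of-squares hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almost optimal solutions of the moment relaxations of a polynomial optimization problem lie close to probability measures on its set of minimizers. Schlosser derived a polynomial rate for this approximation from an effective version of Putinar's Positivstellensatz. We give a short direct proof, with a better exponent, that uses no Positivstellensatz, no duality and no quadrature theorem. The approximating measure is explicit: its weights are the values of the pseudo-moment functional on Bernstein polynomials, and the rate comes from the variance of the binomial distribution. The only non-elementary input is the \L{}ojasiewicz inequality, which defines the exponents in the statement.
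\end{abstract}

\section{Introduction}

The moment-sum-of-squares (SoS) hierarchy of Lasserre~\cite{lasserre} and Parrilo~\cite{parrilo} approximates a polynomial optimization problem (POP)
\begin{equation}\label{eq:pop}
    f^\star := \min_{\vx\in\bK} f(\vx), \qquad \bK := \{\vx\in\R^n : p_1(\vx)\geq 0,\ldots,p_m(\vx)\geq 0\},
\end{equation}
by semidefinite programs. Its moment relaxation at level $d$ returns a lower bound for $f^\star$ and a family of pseudo-moments, from which one would like to locate the set $\bS^\star$ of minimizers. Schweighofer~\cite{schweighofer} proved that almost optimal pseudo-moments approach the moments of probability measures on $\bS^\star$. Schlosser~\cite[Theorem 5.2]{schlosser} showed that they do so at the rate $d^{-1/(2.5n\Lo\Lo_2)}$, where $\Lo$ and $\Lo_2$ are \L{}ojasiewicz exponents of the constraints and of the cost.

The proof in~\cite{schlosser} first replaces the pseudo-moments by a measure on $\bK$. It then makes this measure atomic by the Richter--Tchakaloff theorem and moves the atoms to $\bS^\star$. Nearly all of the difficulty lies in the first step, which is quoted from Baldi and Mourrain~\cite[Theorem 1.8]{bm}. They obtain it by duality from their effective Putinar Positivstellensatz, and this rests on polynomial approximations of a step-like function and on an effective Schm\"udgen theorem for the hypercube~\cite{ls}. Stronger effective Positivstellens\"atze are now available~\cite{bmp,hkvz}, up to the optimal order $(\log d)^4/d^2$~\cite{optimal,zg}. They can take the place of the one from~\cite{bm}, but each is a substantial theorem itself. We know of no earlier proof of Schlosser's theorem that avoids results of this kind.

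In this paper we construct the measure directly. Given a feasible functional $L$, we place the mass $L(B_\vj)$ at the node of the Bernstein polynomial $B_\vj$ and then move the nodes to $\bS^\star$. The task is to show that little mass lies far from $\bK$. The obstacle is that $B_\vj$ need not be a square, so feasibility does not give $L(p_iB_\vj)\geq 0$. We therefore take the Bernstein polynomials of a cube that is \textit{twice as large as necessary}. Each of them then agrees with a square up to a bounded factor, and the constraint violation can be estimated in one line, see~\eqref{eq:key}. The resulting rate is $d^{-1/(2\Lo\Lo_2)}$, and one measure serves for moments of all orders.

Several ingredients have a history. The weights $L(B_\vj)$ come from the classical solution of the Hausdorff moment problem~\cite{hausdorff,hildebrandt}. Bernstein polynomials were used for degree bounds in~\cite{dkl,bmp}, and other positive polynomial kernels in~\cite{ff}. Multiplying a pseudo-moment functional by a non-negative polynomial is the reweighting technique of~\cite{bks}. The passage through the quadratic module of the ball appears in~\cite{bm}. The squared constraint violation is central in~\cite{hkvz}, where it is combined with a Positivstellensatz for the hypercube, and \L{}ojasiewicz inequalities are applied on the moment side in~\cite{tt}. Our last step, the projection from $\bK$ to $\bS^\star$, is the argument of~\cite[Lemma 5.1]{schlosser}, which we reprove. What we add is the comparison with squares and the estimate~\eqref{eq:key}, which together replace the effective Positivstellensatz.

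Sections~\ref{sec:notation} and~\ref{sec:prelim} fix the setting and collect elementary inequalities on the ball. In Section~\ref{sec:extraction} we turn pseudo-moments into a measure on $\bK$. Section~\ref{sec:main} contains the main theorem, its comparison with the statement in~\cite{schlosser}, and the consequence for linear minimizer-estimators. Section~\ref{sec:conclusion} concludes.

\section{Notation}\label{sec:notation}

Bold letters stand for vectors and sets of vectors, and $\norm{\cdot}$ is the Euclidean norm. We write $\R[\bX]$ for the real polynomials in $\bX=(X_1,\ldots,X_n)$, where $n\geq1$, and $\R[\bX]_d$ for those of degree at most $d$. For $\balpha\in\N^n$ let $\abs{\balpha}:=\alpha_1+\ldots+\alpha_n$. To a polynomial $q=\sum_\balpha q_\balpha\bX^\balpha$ we assign the number
\[
    \Lambda(q):=\sum_\balpha \abs{\balpha}\abs{q_\balpha},
\]
which will serve as a Lipschitz constant. In particular, $\Lambda(\bX^\balpha)=\abs{\balpha}$. The Dirac measure at $\vx$ is $\delta_\vx$.

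\section{Preliminaries}\label{sec:prelim}

\subsection{The moment hierarchy}

For $\vp=(p_1,\ldots,p_m)$, the truncated quadratic module $\cQ_d(\vp)$ consists of the polynomials $\sigma_0+\sum_i\sigma_ip_i$ in which all $\sigma_i$ are sums of squares and every summand has degree at most $d$. Throughout, we assume that $\bK\neq\emptyset$ and that, for some integer $D\geq 2$,
\begin{equation}\label{eq:archimedean}
    1-\norm{\bX}^2\in\cQ_D(\vp).
\end{equation}
This is the Archimedean condition in the scaling of~\cite{bm,schlosser}. It implies that $\bK$ and $\bS^\star:=\{\vx\in\bK: f(\vx)=f^\star\}$ are non-empty compact subsets of the unit ball.

\begin{definition}[Moment relaxation]
    A linear form $L:\R[\bX]_d\to\R$ is feasible at level $d$ if $L(1)=1$ and $L\geq0$ on $\cQ_d(\vp)$. The numbers $L(\bX^\balpha)$ are its pseudo-moments. For $d\geq\deg(f)$, the infimum of $L(f)$ over these forms is denoted by $m_d^\star$.
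\end{definition}

Evaluation at a minimizer is feasible, so $m_d^\star\leq f^\star$.

\subsection{\L{}ojasiewicz exponents}

\begin{thm}[{\L{}ojasiewicz inequality; \cite[Corollary 2.6.7]{bcr}}]
    Let $g,h$ be continuous semialgebraic functions on a compact semialgebraic set, and let $g$ vanish wherever $h$ does. Then $\abs{g}^{\Lo}\leq\fc\abs{h}$ on this set for some $\fc>0$ and $\Lo\geq1$.
\end{thm}

The distance to a non-empty semialgebraic set is continuous and semialgebraic~\cite[Proposition 2.2.8]{bcr}. So is the constraint violation $G:=\max\{0,-p_1,\ldots,-p_m\}$. Hence there are $\fc,\fc_2>0$ and $\Lo,\Lo_2\geq1$ with
\begin{align}
    \dist(\vy,\bK)^{\Lo}&\leq\fc\, G(\vy) &&\text{for all }\vy\in[-1,1]^n,\label{eq:loja1}\\
    \dist(\vz,\bS^\star)^{\Lo_2}&\leq\fc_2\,(f(\vz)-f^\star) &&\text{for all }\vz\in\bK.\label{eq:loja2}
\end{align}
We fix any such constants. These two inequalities also define the exponents in~\cite[Definition 2.4]{bm} and~\cite[Section 5]{schlosser}.

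\subsection{Certified inequalities on the unit ball}

\begin{definition}
    For $g,h\in\R[\bX]$ we write $g\preceq_s h$ if $h-g\in\cQ_s(1-\norm{\bX}^2)$, and call this a relation of degree $s$.
\end{definition}

Such relations can be added and chained. They can also be multiplied: $0\preceq_s g$ and $0\preceq_t h$ imply $0\preceq_{s+t}gh$, because there is only one generator and its product with itself is a square. By~\eqref{eq:archimedean} we have $\cQ_s(1-\norm{\bX}^2)\subset\cQ_{s+D-2}(\vp)$. Thus, for $L$ feasible at level $d$,
\begin{equation}\label{eq:monotone}
    g\preceq_s h \ \text{ and }\ s\leq d-D+2 \quad\Longrightarrow\quad L(g)\leq L(h).
\end{equation}
Monomials satisfy the standard bounds
\begin{equation}\label{eq:monomials}
    \bX^{2\balpha}\preceq_{2\abs{\balpha}}1\qquad\text{and}\qquad \pm\bX^\balpha\preceq_{\abs{\balpha}+1}1 .
\end{equation}
The first follows by multiplying the relations $0\preceq_2X_i^2\preceq_21$. For the second, split $\balpha=\bbeta+\bbeta'$ with $\abs{\bbeta},\abs{\bbeta'}\leq(\abs{\balpha}+1)/2$, and note that $\bX^{2\bbeta}+\bX^{2\bbeta'}\mp2\bX^\balpha$ is a square.

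\begin{lem}\label{lem:lipschitz}
    For $q\in\R[\bX]_s$ and $\vy\in[-1,1]^n$ we have
    \[
        (q-q(\vy))^2\preceq_{2s}\Lambda(q)^2\norm{\bX-\vy}^2.
    \]
    In particular, $\abs{q(\vx)-q(\vy)}\leq\Lambda(q)\norm{\vx-\vy}$ for all $\vx$ in the unit ball.
\end{lem}

\begin{proof}
    In each monomial of $q$, replace the factors $X_i$ by $y_i$ one at a time. This gives $q-q(\vy)=\sum_lc_lh_l$ with $c_l\geq0$ and $\sum_lc_l\leq\Lambda(q)$, where each $h_l$ has the form $\pm\bX^\bbeta(X_i-y_i)$ with $\abs{\bbeta}\leq s-1$. By~\eqref{eq:monomials} we have $h_l^2\preceq_{2s}\norm{\bX-\vy}^2$. The claim now follows from the identity
    \[
        \Big(\sum_lc_lh_l\Big)^2=\Big(\sum_lc_l\Big)\sum_lc_lh_l^2-\sum_{l<l'}c_lc_{l'}(h_l-h_{l'})^2.\qedhere
    \]
\end{proof}

\section{Extracting a measure from pseudo-moments}\label{sec:extraction}

Let $k\geq2$ be even and put $U_i:=(2+X_i)/4$. The Bernstein polynomials of the cube $[-2,2]^n$ are
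\[
    B_\vj:=\prod_{i=1}^n\binom{k}{j_i}U_i^{j_i}(1-U_i)^{k-j_i},\qquad \vj\in\{0,\ldots,k\}^n .
\]
The formulas for the total mass and the variance of the binomial distribution are the polynomial identities
\begin{equation}\label{eq:binomial}
    \sum_\vj B_\vj=1\qquad\text{and}\qquad\sum_\vj\Big(U_i-\frac{j_i}{k}\Big)^2B_\vj=\frac{U_i(1-U_i)}{k}.
\end{equation}

\begin{lem}\label{lem:bernstein}
    There are squares $\sigma_\vj\in\R[\bX]_{nk}$ and points $\vy_\vj\in[-1,1]^n$ such that
    \[
        \sigma_\vj\preceq_{nk}B_\vj\preceq_{nk}2^n\sigma_\vj\qquad\text{and}\qquad\sum_\vj\norm{\bX-\vy_\vj}^2B_\vj\preceq_{nk+2}\frac{4n}{k}.
    \]
\end{lem}

\begin{proof}
    The exponents $j_i$ and $k-j_i$ have the same parity. Hence $B_\vj$ is a square $\sigma_\vj$ times the product of the factors $8U_i(1-U_i)=2-X_i^2/2$ over those $i$ for which $j_i$ is odd. Multiplying the relations $1\preceq_22-X_i^2/2\preceq_22$ gives the first claim.

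    By~\eqref{eq:binomial}, the nodes $\xi_{\vj,i}:=4j_i/k-2$ satisfy
    \[
        \sum_\vj(X_i-\xi_{\vj,i})^2B_\vj=\frac{4-X_i^2}{k}\preceq_2\frac4k .
    \]
    Let $y_{\vj,i}$ be the point of $[-1,1]$ nearest to $\xi_{\vj,i}$. Then $(X_i-y_{\vj,i})^2\preceq_2(X_i-\xi_{\vj,i})^2$. Indeed, if $\xi_{\vj,i}=\pm(1+\tau)$ with $\tau>0$, the difference is $\tau^2+2\tau(1\mp X_i)$, and~\eqref{eq:monomials} applies. Multiplying by $B_\vj$ and summing over $\vj$ and $i$ gives the second claim.
\end{proof}

We now use the numbers $L(B_\vj)$ as the weights of a measure.

\begin{prop}\label{prop:rounding}
    There is a constant $\kappa\geq8$, depending only on $n,\vp,\fc,\Lo$, with the following property. For every $L$ that is feasible at a level $d\geq\kappa$, there is a finitely-atomic probability measure $\nu$ on $\bK$ with
    \[
        \abs{L(q)-\int q\od\nu}\leq\Lambda(q)\,\kappa\,d^{-\frac1{2\Lo}}\qquad\text{whenever }\deg(q)\leq d/8 .
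    \]
\end{prop}

\begin{proof}
    We require $\kappa\geq8\max\{n,D,\deg(p_1),\ldots,\deg(p_m)\}$ and take $k:=2\lfloor d/(4n)\rfloor$, so that $d/4\leq nk\leq d/2$. All relations used below have degree at most $nk+d/4\leq d-D$. By~\eqref{eq:monotone} we may apply $L$ to them. Set
    \[
        a_\vj:=L(B_\vj),\qquad e_\vj:=L\big(\norm{\bX-\vy_\vj}^2B_\vj\big),\qquad\nu:=\sum_\vj a_\vj\delta_{\vz_\vj},
    \]
    where $\vz_\vj$ is a point of $\bK$ nearest to $\vy_\vj$. By~\eqref{eq:binomial} and Lemma~\ref{lem:bernstein},
    \begin{equation}\label{eq:weights}
        a_\vj,e_\vj\geq0,\qquad\sum_\vj a_\vj=1,\qquad\sum_\vj e_\vj\leq\frac{4n}{k}\leq\frac{16n^2}{d}.
    \end{equation}
    \begin{enumerate}
        \item \textit{The points $\vy_\vj$ are close to $\bK$ on average:} Suppose that $v:=G(\vy_\vj)>0$. Choose $i$ with $p_i(\vy_\vj)=-v$ and put $h:=p_i-p_i(\vy_\vj)=p_i+v$. Then
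        \[
            (h^2-v^2)\sigma_\vj=p_i^2\sigma_\vj+2v\sigma_\vj p_i\in\cQ_d(\vp).
        \]
        We use, in this order, Lemma~\ref{lem:bernstein}, this membership, Lemma~\ref{lem:bernstein} again, and Lemma~\ref{lem:lipschitz}:
        \begin{equation}\label{eq:key}
            2^{-n}v^2a_\vj\;\leq\;v^2L(\sigma_\vj)\;\leq\;L(h^2\sigma_\vj)\;\leq\;L(h^2B_\vj)\;\leq\;\Lambda(p_i)^2e_\vj .
        \end{equation}
        Thus $a_\vj G(\vy_\vj)^2\leq Me_\vj$ for every $\vj$, where $M:=2^n\max_i\Lambda(p_i)^2$. By~\eqref{eq:loja1}, Jensen's inequality and~\eqref{eq:weights},
        \begin{equation}\label{eq:close}
            \sum_\vj a_\vj\norm{\vy_\vj-\vz_\vj}^2\leq\Big(\fc^2\sum_\vj a_\vj G(\vy_\vj)^2\Big)^{\frac1\Lo}\leq\Big(\frac{16n^2\fc^2M}{d}\Big)^{\frac1\Lo}.
        \end{equation}

        \item \textit{Comparing $L$ with $\nu$:} Let $\Delta:=L(q)-\int q\od\nu=\sum_\vj L\big((q-q(\vz_\vj))B_\vj\big)$. Expanding the square in $\sum_\vj L\big((q-q(\vz_\vj)-\Delta)^2B_\vj\big)\geq0$ gives the first inequality in
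        \[
            \Delta^2\leq\sum_\vj L\big((q-q(\vz_\vj))^2B_\vj\big)\leq2\Lambda(q)^2\sum_\vj\big(e_\vj+a_\vj\norm{\vy_\vj-\vz_\vj}^2\big).
        \]
        The second follows from Lemma~\ref{lem:lipschitz} and $\norm{\bX-\vz_\vj}^2\preceq_22\norm{\bX-\vy_\vj}^2+2\norm{\vy_\vj-\vz_\vj}^2$. By~\eqref{eq:weights} and~\eqref{eq:close}, the claim holds once we also require $\kappa^2\geq32n^2+2(16n^2\fc^2M)^{1/\Lo}$.\qedhere
    \end{enumerate}
\end{proof}

\section{Convergence to the moments of optimal measures}\label{sec:main}

The moments of a probability measure on $\bK$ lie in $[-1,1]$. No such measure can therefore match $L(\bX^\balpha)$ with an error smaller than
\[
    \rho_\balpha(L):=\max\{0,\abs{L(\bX^\balpha)}-1\}.
\]
This quantity vanishes except in the top few degrees. We include it so that the theorem covers all pseudo-moments.

\begin{thm}\label{thm:main}
    Assume~\eqref{eq:archimedean} and $\bK\neq\emptyset$. Let $d\geq s:=\max\{1,\deg(f)\}$ and $\varepsilon_d\geq0$. Let $L_d$ be feasible at level $d$ with $L_d(f)\leq f^\star+\varepsilon_d$, which holds in particular if $L_d(f)\leq m_d^\star+\varepsilon_d$. Then there is a finitely-atomic probability measure $\mu_d$ on $\bS^\star$ such that, for all $\abs{\balpha}\leq d$,
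    \begin{equation}\label{eq:main}
        \abs{L_d(\bX^\balpha)-\int\bX^\balpha\od\mu_d}\leq\abs{\balpha}C\Big(\varepsilon_d^{\frac1{\Lo_2}}+\kappa\,d^{-\frac1{2\Lo\Lo_2}}\Big)+\rho_\balpha(L_d),
    \end{equation}
    and $\rho_\balpha(L_d)=0$ for $\abs{\balpha}\leq d-D+1$. Here $\kappa$ is the constant from Proposition~\ref{prop:rounding} and $C:=2s+\big(\fc_2(1+\Lambda(f))\big)^{1/\Lo_2}$.
\end{thm}

\begin{proof}
    The assertion on $\rho_\balpha(L_d)$ follows from~\eqref{eq:monotone} and~\eqref{eq:monomials}. We prove~\eqref{eq:main} in three steps.
    \begin{enumerate}
        \item \textit{Trivial cases:} For any probability measure on $\bS^\star$, the left-hand side of~\eqref{eq:main} is at most $2+\rho_\balpha(L_d)$, and it vanishes for $\balpha=0$. If $d\leq s\kappa\abs{\balpha}$, then $2\leq\abs{\balpha}C\kappa/d$ and~\eqref{eq:main} follows. In particular, for $d\leq s\kappa$ the Dirac measure at any minimizer will do. So we may assume $d>s\kappa$ and consider only $\abs{\balpha}<d/(s\kappa)$. Then $f$ and $\bX^\balpha$ have degree at most $d/8$.

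        \item \textit{Moving the atoms to $\bS^\star$:} Take $\nu=\sum_\vj a_\vj\delta_{\vz_\vj}$ from Proposition~\ref{prop:rounding} and put $\eta:=\kappa d^{-1/(2\Lo)}$. Let $\vx_\vj$ be a point of $\bS^\star$ nearest to $\vz_\vj$, and set $\mu_d:=\sum_\vj a_\vj\delta_{\vx_\vj}$. By~\eqref{eq:loja2}, Jensen's inequality and Proposition~\ref{prop:rounding} for $q=f$,
        \[
            \sum_\vj a_\vj\norm{\vz_\vj-\vx_\vj}\leq\Big(\fc_2\int(f-f^\star)\od\nu\Big)^{\frac1{\Lo_2}}\leq\big(\fc_2\varepsilon_d+\fc_2\Lambda(f)\eta\big)^{\frac1{\Lo_2}}.
        \]

        \item \textit{Adding the errors:} By Lemma~\ref{lem:lipschitz}, the monomial $\bX^\balpha$ is $\abs{\balpha}$-Lipschitz on $\bK$. Together with Proposition~\ref{prop:rounding} for $q=\bX^\balpha$ and the subadditivity of $t\mapsto t^{1/\Lo_2}$, this gives
        \[
            \abs{L_d(\bX^\balpha)-\int\bX^\balpha\od\mu_d}\leq\abs{\balpha}\Big(\eta+(\fc_2\varepsilon_d)^{\frac1{\Lo_2}}+(\fc_2\Lambda(f)\eta)^{\frac1{\Lo_2}}\Big).
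        \]
        Both $\eta$ and $\eta^{1/\Lo_2}$ are at most $\kappa d^{-1/(2\Lo\Lo_2)}$, which proves~\eqref{eq:main}.\qedhere
    \end{enumerate}
\end{proof}

The next remarks explain how the theorem contains the one in~\cite{schlosser} and how its rate compares with recent work.

\begin{rem}[{Comparison to~\cite[Theorem 5.2]{schlosser}}]
    For $\deg(f)\leq r$ and $\abs{\balpha}\leq r$, the bound derived in~\cite{schlosser} is
    \begin{equation}\label{eq:old}
        \abs{\balpha}C\Big(\varepsilon_d^{\frac1{\Lo_2}}+\gamma(n,\vp)^{\frac1{2.5n\Lo}}\,r^{\frac{12}5}\binom{n+r}{r}d^{-\frac1{2.5n\Lo\Lo_2}}\Big),
    \end{equation}
    where $\gamma(n,\vp)\geq1$ is the constant from~\cite{bm} and the measure depends on $r$. In~\eqref{eq:main}, the constant $\kappa$ takes the place of the power of $\gamma(n,\vp)$; it can also be absorbed into $C$. Since $2\leq2.5n$ and the factor in $r$ is at least $1$, the bound~\eqref{eq:main} implies~\eqref{eq:old} for every $r\leq d-D+1$. Larger $r$ are discussed in Remark~\ref{rem:top}. Our measure does not depend on $r$, the factor $r^{12/5}\binom{n+r}{r}$ disappears, and the $p_i$ need not be normalized.

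    The statement in~\cite{schlosser} displays $\varepsilon_d^{1/\Lo}$ where its proof gives $\varepsilon_d^{1/\Lo_2}$. That form follows too, because~\eqref{eq:loja1} remains true, with another $\fc$, when $\Lo$ is increased to $\max\{\Lo,\Lo_2\}$. Then $\varepsilon_d^{1/\Lo_2}\leq\varepsilon_d^{1/\Lo}$ for $\varepsilon_d\leq1$, and for $\varepsilon_d>1$ the trivial bound from Step 1 suffices.
\end{rem}

\begin{rem}[Pseudo-moments of top degree]\label{rem:top}
    The statement in~\cite{schlosser} admits every $r\leq d$. However, the result~\cite[Theorem 1.8]{bm} on which it rests concerns only pseudo-moments of degree at most $d-D$, and some restriction is necessary. Take the single constraint $p_1=(1-\norm{\bX}^2)/(2n)$, so that $D=2$, and an odd level $d>\deg(f)$. Then $\cQ_d(\vp)=\cQ_{d-1}(\vp)$, and the pseudo-moments of degree $d$ of an optimal $L_d$ can be changed arbitrarily. Thus the range $r\leq d-D+1$ cannot be enlarged in general.

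    Theorem~\ref{thm:main} loses nothing beyond this range either. If any probability measure on $\bS^\star$ achieves the bound~\eqref{eq:old}, then $\rho_\balpha(L_d)$ is at most~\eqref{eq:old}. Hence $\mu_d$ achieves that bound as well, up to a constant factor.
\end{rem}

\begin{rem}[Relation to effective Positivstellens\"atze]
    Proposition~\ref{prop:rounding} for $q=f$ gives $f^\star-m_d^\star\leq\Lambda(f)\kappa d^{-1/(2\Lo)}$ for all $d\geq\max\{\kappa,8\deg(f)\}$. This is the order obtained in~\cite[Theorem 4]{hkvz}. It is weaker than the optimal order from~\cite{optimal,zg}, and we do not claim that the exponent of $d$ in~\eqref{eq:main} is best possible.
\end{rem}

\subsection{Convergence rate for linear minimizer-estimators}

The estimator studied in~\cite{schlosser} is the vector $\vx^{(d)}:=(L_d(X_1),\ldots,L_d(X_n))$ of linear pseudo-moments.

\begin{cor}
    In the setting of Theorem~\ref{thm:main}, let $d\geq D$ and let $\bS^\star=\{\vx^\star\}$. Then
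    \[
        \norm{\vx^{(d)}-\vx^\star}\leq\sqrt n\,C\Big(\varepsilon_d^{\frac1{\Lo_2}}+\kappa\,d^{-\frac1{2\Lo\Lo_2}}\Big).
    \]
\end{cor}

\begin{proof}
    Necessarily $\mu_d=\delta_{\vx^\star}$. Apply~\eqref{eq:main} to the $n$ monomials of degree one, for which $\rho_\balpha(L_d)=0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A polynomial convergence rate for almost optimal pseudo-moments follows from two properties of the Bernstein polynomials of an enlarged cube: they form a partition of unity with variance of order $1/d$, and each is comparable to a square. The \L{}ojasiewicz inequality only converts constraint violation and excess cost into distances. The proof of Proposition~\ref{prop:rounding} uses nothing else about the polynomials $B_\vj$, so any partition of unity as in Lemma~\ref{lem:bernstein} with a smaller variance improves the rate by the same argument.

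\end{document}
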